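\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\title{Unrestricted Douglas--Rachford algorithms without interior points:\\
an exact solvability criterion and strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barshad, Gibali and Reich proved that the unrestricted $r$-set
Douglas--Rachford (DR) algorithm converges weakly to a solution of a convex
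feasibility problem (CFP) in Hilbert space if its control is quasi-periodic and
the intersection of the sets has an interior point. We drop the first
assumption and weaken the second to the existence of a common weak internal
point. This covers intersecting affine subspaces, symmetric sets and, in finite
dimensions, sets whose relative interiors meet. The algorithm then converges
weakly under every control, and we determine exactly which controls always lead
to a solution: those whose blocks generate a certain free product of groups of
order two. For quasi-periodic controls with this property the convergence is
strong, without any regularity or compactness assumption. It is also strong for
all periodic controls, and thus for the classical DR algorithm, but not for all
quasi-periodic ones. If an interior point does exist, then every control gives
strong convergence to a solution, at a linear rate per sweep which is of optimal
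order and is independent of $r$, of the number of sets and of the lengths of
the sweeps.
\end{abstract}

\section{Preliminaries}\label{sec1}

Let $\HH$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$, norm
$\nm{\cdot}$ and identity operator $\Id$. The arrows $\rightharpoonup$ and
$\to$ stand for weak and strong convergence, $\mathbb{N}=\{0,1,\dots\}$, and
$\Fix(T)$ is the set of fixed points of an operator $T$. An operator is
\emph{nonexpansive} if it is $1$-Lipschitz. In this section $D\subset\HH$ is
nonempty, closed and convex, $P_D$ is the metric projection onto $D$, and
$R_D:=2P_D-\Id$ is the reflection in $D$.

\begin{lemma}\label{lem:refl}
The reflection $R_D$ is nonexpansive, and for all $y\in\HH$ and $a\in D$,
\[
2\ip{y-R_Dy}{a}\le\nm{y}^2-\nm{R_Dy}^2 .
\]
\end{lemma}
\begin{proof}
For the first assertion, see Corollary 4.18 in \cite{BC}. With $p=P_Dy$ and
$q=y-p$, the inequality reads $4\ip{q}{a}\le4\ip{q}{p}$; see Theorem 3.16 in
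\cite{BC}.
\end{proof}

\begin{lemma}\label{lem:demi}
If $T:\HH\to\HH$ is nonexpansive, $v_k\rightharpoonup v$ and $Tv_k-v_k\to0$,
then $v\in\Fix(T)$.
\end{lemma}
\begin{proof}
See Corollary 4.28 in \cite{BC}.
\end{proof}

The next notion was used in the study of unrestricted products by Dye and
Reich \cite{DyR}.

\begin{definition}
A point $c\in D$ is a \emph{weak internal point} of $D$ if for each $a\in D$
there is $\delta>0$ such that $c-\delta(a-c)\in D$.
\end{definition}

\begin{remark}\label{rem:wip}
A center of symmetry is a weak internal point. In particular, so is every point
of a closed affine subspace. If $D$ has nonempty interior, then its weak
internal points are its interior points. If $D$ is finite dimensional, then
they are its relative interior points. The property of having the origin as a
weak internal point passes to finite intersections and to preimages under
bounded linear operators.
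\end{remark}

The following uniform version of this property is known as quasi-symmetry; see
Borodin and Kopeck\'a \cite{BK}. We recall the short known argument.

\begin{lemma}\label{lem:qs}
Assume that $0$ is a weak internal point of $D$ and set
$K:=\{a\in D\cap(-D)\mid\nm{a}\le1\}$. Then each bounded subset of $D$ is
contained in $\lambda K$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
Otherwise there is a bounded sequence $\{a_k\}_{k=1}^\infty\subset D$ with
$-4^{-k}a_k\notin D$. The points $a:=\sum_k2^{-k}a_k$ and $a-2^{-k}a_k$ lie in
$D$, and so does $-\delta a$ for some $\delta>0$. Hence
\[
-\frac{\delta\,2^{-k}}{1+\delta}\,a_k
=\frac{1}{1+\delta}(-\delta a)+\frac{\delta}{1+\delta}(a-2^{-k}a_k)\in D .
\]
Since $0\in D$, this gives $-4^{-k}a_k\in D$ for large $k$, a contradiction.
\end{proof}

\section{Introduction}\label{sec2}

Given closed and convex sets $C_1,\dots,C_m\subset\HH$, the \emph{convex
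feasibility problem} (CFP) asks for a point of $C:=\cap_{i=1}^mC_i$. We write
$P_i:=P_{C_i}$ and $R_i:=R_{C_i}$. The Douglas--Rachford (DR) algorithm
\cite{DR,LM} treats two sets. Borwein and Tam \cite{BT} handled more sets by
cycling through pairs. Censor and Mansour \cite{CM} used operators built from
$r$ reflections, and Arag\'on Artacho, Censor and Gibali \cite{ACG} applied
these operators cyclically. Barshad, Gibali and Reich \cite{BGR} then allowed
other orders. We describe their algorithm in slightly greater generality.

\begin{definition}
Fix an integer $r>1$. A \emph{block} is a tuple
$w=(i_1,\dots,i_r)\in\{1,\dots,m\}^r$. Its \emph{$r$-set DR operator} is
\[
T_w:=2^{-1}\left(\Id+R_{i_r}\cdots R_{i_1}\right).
\]
Given $x_0\in\HH$ and a sequence of blocks $\{w_n\}_{n=0}^\infty$ in which each
index appears infinitely often, the \emph{unrestricted DR algorithm} is the
recurrence
\begin{equation}\label{eq:alg}
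x_{n+1}:=T_{w_n}x_n .
\end{equation}
\end{definition}

If $w_n=(i_1,\dots,i_r)$, then step $n$ computes the points
\[
y_n^0:=x_n,\qquad p_n^j:=P_{i_j}y_n^{j-1},\qquad y_n^j:=R_{i_j}y_n^{j-1}
\qquad(j=1,\dots,r).
\]
We call the points $p_n^j$ the \emph{shadows}. After discarding finitely many
steps, we may assume that each element of $W:=\{w_n\mid n\in\mathbb{N}\}$ is
used infinitely often. A sequence of blocks normalized in this way is called a
\emph{control}. It is \emph{quasi-periodic} if for some positive integer $M$,
any $M$ consecutive terms include all of $W$. It is \emph{chained} if each block
begins with the last entry of the preceding one, that is, if
$w_n=(f((r-1)n),\dots,f((r-1)n+r-1))$ for some
$f:\mathbb{N}\to\{1,\dots,m\}$. The result which we improve is the following.

\begin{theorem}\label{thm:BGR}
Assume that the control is chained and quasi-periodic. If $C\ne\emptyset$, then
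$\{x_n\}_{n=0}^\infty$ converges weakly to a common fixed point of
$\{T_w\}_{w\in W}$. If $\operatorname{int}C\ne\emptyset$, then the limit
belongs to $C$.
\end{theorem}
\begin{proof}
See Theorem 3.2 in \cite{BGR}.
\end{proof}

The interior point assumption, which is also made in \cite{ACG}, excludes every
problem with a nontrivial linear equality constraint. It cannot simply be
deleted, since a $3$-set DR operator for three lines in the plane may have fixed
points which are not solutions \cite{ABT}. We show that, for the following
classes of problems, the obstruction is purely algebraic.

\begin{definition}
For $I\subset\{1,\dots,m\}$, let $\mathcal{C}_I$ be the class of all families
$\{C_i\}_{i=1}^m$ of closed and convex sets, in any real Hilbert space, such
that some point is a weak internal point of every $C_i$, and
$\operatorname{int}C_i\ne\emptyset$ for each $i\notin I$.
\end{definition}

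Thus $I$ lists the sets which are allowed to have empty interior. By
Remark~\ref{rem:wip}, the smallest class, $\mathcal{C}_\emptyset$, consists
exactly of the families with $\operatorname{int}C\ne\emptyset$. The largest one
contains all intersecting families of closed affine subspaces, all families with
a common center of symmetry, and all families in a Euclidean space whose
relative interiors meet.

\begin{definition}
Given $I$, let $G$ be the group with generators $s_1,\dots,s_m$ and relations
$s_i^2=1$ for $i\in I$ and $s_i=1$ for $i\notin I$. It is the free product of
$|I|$ groups of order two. For a block $w=(i_1,\dots,i_r)$, set
$g_w:=s_{i_r}\cdots s_{i_1}$. The \emph{group of the control} is the subgroup
$\Gamma$ of $G$ generated by $\{g_w\}_{w\in W}$. The control is
\emph{balanced} if each homomorphism $\varphi:\Gamma\to(\mathbb{R},+)$ satisfies
\begin{equation}\label{eq:bal}
\sup_{k,l,N\in\mathbb{N}}\;
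\Big|\sum_{j=0}^{N-1}\big(\varphi(g_{w_{k+j}})-\varphi(g_{w_{l+j}})\big)\Big|
<\infty .
\end{equation}
\end{definition}

The group $\Gamma$ will decide whether the algorithm solves the CFP, while
\eqref{eq:bal} will yield strong convergence.

Let us review the closest earlier work. Amemiya and Ando \cite{AA} proved weak
convergence of unrestricted products of finitely many orthogonal projections,
and Dye and Reich \cite{DyR} obtained a nonlinear version by means of weak
internal points. Strong convergence may fail for two convex sets, both for
alternating projections \cite{Hun} and, as B\`ui, Luo and Wang \cite{BLW} have
recently shown, for the classical DR algorithm. It holds for DR methods with an
interior point \cite{CM}, for the classical DR algorithm with two subspaces
\cite{BBNPW}, and for the powers of a single odd averaged operator \cite{BBR}.
For products of \emph{projections}, it was proved by Sakai \cite{Sak} for
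subspaces in a quasi-periodic order and by Borodin and Kopeck\'a \cite{BK} for
remote projections onto quasi-symmetric sets. Bauschke, Noll and Phan \cite{BNP}
and Dao and Phan \cite{DP} proved linear convergence of products of $2$-set DR
operators under regularity assumptions. The strong convergence theorems of
Barshad and Censor \cite{BaC} for general string-averaging schemes also rest on
regularity. We make no assumption of that kind, and we will see that the direct
analogue of Sakai's theorem for DR operators is false.

Our theorems are stated and discussed in Section~\ref{sec3}.
Section~\ref{sec4} contains the lemmata on which they rest, and
Section~\ref{sec5} contains their proofs.

\section{Main results}\label{sec3}

In the first two theorems the set $I\subset\{1,\dots,m\}$ is fixed. The first
one places no restriction on the control.

\begin{theorem}\label{thm1}
For each control, the following assertions hold:
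\begin{enumerate}
\item For each family in $\mathcal{C}_I$ and each $x_0$, the sequence
\eqref{eq:alg} converges weakly to a common fixed point $x_*$ of
$\{T_w\}_{w\in W}$.
\item We have $x_*\in C$ for each family in $\mathcal{C}_I$ and each $x_0$ if
and only if $\Gamma=G$.
\item We have $P_1x_*,\dots,P_mx_*\in C$ for each family in $\mathcal{C}_I$ and
each $x_0$ if and only if
\begin{equation}\label{eq:even}
s_is_j\in\Gamma\quad\text{for all }i,j\in\{1,\dots,m\}.
\end{equation}
In this case $p_n^j\rightharpoonup P_Cx_*$ for each $j=1,\dots,r$.
\end{enumerate}
If the condition on $\Gamma$ in (ii) or (iii) fails, then there is a
counterexample consisting of linear subspaces of a Euclidean space.
\end{theorem}

For $I=\emptyset$ the group $G$ is trivial, so that $\Gamma=G$ automatically.
This special case is the second assertion of Theorem~\ref{thm:BGR} with
quasi-periodicity removed. If we retain quasi-periodicity, then we obtain strong
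convergence instead, still without an interior point.

\begin{theorem}\label{thm2}
The following assertions hold:
\begin{enumerate}
\item If the control is quasi-periodic and balanced, then the sequence
\eqref{eq:alg} converges strongly for each family in $\mathcal{C}_I$ and each
$x_0$.
\item A control is balanced if $\Gamma=G$, or if it is periodic, or if it is
chained and $r=2$. In particular, a quasi-periodic control gives strong
convergence to a point of $C$ for each family in $\mathcal{C}_I$ and each $x_0$
if and only if $\Gamma=G$.
\item For each even $r\ge4$, there are three closed linear subspaces of a
Hilbert space, a chained quasi-periodic control satisfying \eqref{eq:even} and
a point $x_0$ such that neither $\{x_n\}_{n=0}^\infty$ nor
$\{P_1x_n\}_{n=0}^\infty$ converges strongly.
\end{enumerate}
\end{theorem}

Our last theorem returns to the case $\operatorname{int}C\neq\emptyset$. A
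\emph{sweep} is a finite run of consecutive steps whose blocks together contain
every index. Let $\nu(n)$ be the largest number of disjoint sweeps among the
steps $0,\dots,n-1$.

\begin{theorem}\label{thm3}
Assume that $C$ contains the closed ball with center $c$ and radius $\rho>0$,
and that $\kappa:=\nm{x_0-c}/\rho\ge1$.
\begin{enumerate}
\item For each sequence of blocks in which every index appears infinitely
often, the sequence \eqref{eq:alg} converges strongly to a point $x_*\in C$,
and
\[
\nm{x_n-x_*}\le\sum_{k=n}^\infty\nm{x_{k+1}-x_k}
\le\frac{\rho\kappa^2}{2}\Big(1-\frac{1}{4\kappa^2}\Big)^{\nu(n)}
\quad\text{for all }n\in\mathbb{N}.
\]
\item The order $\kappa^{-2}$ is optimal. For each $r>1$, there are examples
with a chained periodic control and arbitrarily large $\kappa$ in which
$\nm{x_n-x_*}\ge5^{-1}(1-3\kappa^{-2})^{\nu(n)}$ for all $n$.
\end{enumerate}
\end{theorem}

Strong convergence alone follows here from a known property of Fej\'er monotone
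sequences (Proposition 5.10 in \cite{BC}), as in \cite{CM}. The point of the
theorem is the estimate, which involves neither $m$, nor $r$, nor the lengths
of the sweeps.

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item If $I=\{1\}$, then $\Gamma=G$ exactly when some block of $W$ contains the
index $1$ an odd number of times. For any $I$, condition \eqref{eq:even} holds
for each chained control with $r=2$; see \eqref{eq:tele} below. It also holds if
$r<m$ and $W$ contains all blocks with distinct entries, as one sees by
comparing two blocks which differ only in their first entry.
\item For odd $r$, condition \eqref{eq:even} is equivalent to $\Gamma=G$. Hence,
for chained quasi-periodic controls satisfying \eqref{eq:even}, strong
convergence is guaranteed for all $m$ and $I$ precisely when $r=2$ or $r$ is
odd.
\item By Theorem~\ref{thm2}, the classical DR algorithm, $w_n=(1,2)$, converges
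strongly whenever the two sets have a common weak internal point. Under the
same assumption on $m$ sets, so do the cyclic algorithms of \cite{BT,ACG} and
the iteration of the composite operator in Theorem 3.1(ii) of \cite{BGR}, since
they all come from periodic controls.
\item Other operators may be interlaced, as in Theorem 3.3 of \cite{BGR}. Each
quasi-periodic product of finitely many strongly nonexpansive operators with a
common fixed point converges weakly to such a point (\cite{DyR}; Theorem 2.5 in
\cite{BGR}). If these operators include $\{T_w\}_{w\in W}$, the family belongs
to $\mathcal{C}_I$ and $\Gamma=G$, then the limit lies in $C$ by
Lemma~\ref{lem:fix}.
\item Quasi-periodicity cannot be omitted from Theorem~\ref{thm2}, even if
$\Gamma=G$. For subspaces, the block $w=(i,i,j)$ gives $T_w=P_j$ and $g_w=s_j$,
and products of three orthogonal projections need not converge strongly
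\cite{KP}.
\item The weak internal point cannot be replaced by the assumption
$C\ne\emptyset$ in Theorem~\ref{thm2}(i), by \cite{BLW}, or in
Theorem~\ref{thm1}(ii). For the latter, take $C_1=[0,\infty)$,
$C_2=(-\infty,0]$ and $W=\{(1,1,1),(1,2,1)\}$. Then $\Gamma=G$, but $x_0=1$ is a
common fixed point. The first assertion of Theorem~\ref{thm:BGR}, which assumes
only $C\ne\emptyset$ and need not produce a solution, is not superseded by our
results.
\end{enumerate}
\end{remark}

\section{Auxiliary results}\label{sec4}

Throughout this section, the family belongs to $\mathcal{C}_I$ and, after a
translation, the origin is a weak internal point of each $C_i$. Set
\[
K_i:=\{a\in C_i\cap(-C_i)\mid\nm{a}\le1\},\qquad
\sigma_i(u):=\sup_{a\in K_i}\ip{u}{a}.
\]
Each $\sigma_i$ is a seminorm. Let $L_i$ be the closed linear span of $C_i$, let
$\Pi_i$ be the orthogonal projection onto $L_i$, and set $U_i:=2\Pi_i-\Id$.
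Since $U_i^2=\Id$, and $U_i=\Id$ for $i\notin I$, the assignment
$s_i\mapsto U_i$ extends to a linear representation $U$ of $G$.

The operators $R_i$ and $T_w$ are nonexpansive and fix each point of $C$. In
particular, the norms of $x_n$, $y_n^j$ and $p_n^j$ are at most $\nm{x_0}$. The
parallelogram law gives
\begin{equation}\label{eq:energy}
\delta_n:=\nm{x_n}^2-\nm{x_{n+1}}^2
=\nm{x_{n+1}-x_n}^2+\frac12\sum_{j=1}^r\big(\nm{y_n^{j-1}}^2-\nm{y_n^j}^2\big),
\end{equation}
and all terms on the right are nonnegative. By Lemma~\ref{lem:refl}, for
$w_n=(i_1,\dots,i_r)$ we obtain
\begin{equation}\label{eq:small}
\nm{x_{n+1}-x_n}^2\le\delta_n,\qquad
\sigma_{i_j}(y_n^{j-1}-y_n^j)\le\delta_n,\qquad
\sum_{n=0}^\infty\delta_n\le\nm{x_0}^2 .
\end{equation}

\begin{lemma}\label{lem:lin}
If $\{v_k\}_{k=0}^\infty$ is bounded and $\sigma_i(v_k-R_iv_k)\to0$, then
$\Pi_iv_k-P_iv_k\rightharpoonup0$. In particular, $\nm{R_iv}=\nm{v}$ implies
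$P_iv=\Pi_iv$.
\end{lemma}
\begin{proof}
The vectors $q_k:=v_k-P_iv_k$ are bounded and $\ip{q_k}{a}\to0$ for each
$a\in K_i$. By Lemma~\ref{lem:qs}, the span of $K_i$ is dense in $L_i$. Hence
$\Pi_iv_k-P_iv_k=\Pi_iq_k\rightharpoonup0$. For the last assertion, use
Lemma~\ref{lem:refl} and a constant sequence.
\end{proof}

\begin{lemma}\label{lem:fix}
The following assertions hold:
\begin{enumerate}
\item For $w=(i_1,\dots,i_r)$, we have $x\in\Fix(T_w)$ if and only if
\begin{equation}\label{eq:fix}
U(g_w)x=x\quad\text{and}\quad
\Pi_{i_j}U_{i_{j-1}}\cdots U_{i_1}x\in C_{i_j}\quad(j=1,\dots,r).
\end{equation}
Consequently, $0$ is a weak internal point of $\Fix(T_w)$.
\item Assume \eqref{eq:even} and let $x\in\cap_{w\in W}\Fix(T_w)$. Then
$\Pi_iU(g)x=P_ix=P_Cx$ for all $i$ and all $g\in G$. If $\Gamma=G$, then
$x\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Set $y^0:=x$ and $y^j:=R_{i_j}y^{j-1}$. If $x\in\Fix(T_w)$, then $y^r=y^0$,
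so the nonincreasing numbers $\nm{y^j}$ are all equal. By Lemma~\ref{lem:lin},
$P_{i_j}y^{j-1}=\Pi_{i_j}y^{j-1}$ and $y^j=U_{i_j}y^{j-1}$, which gives
\eqref{eq:fix}. Conversely, $\Pi_iv\in C_i$ implies $P_iv=\Pi_iv$, because
$C_i\subset L_i$. Thus \eqref{eq:fix} yields $y^j=U_{i_j}\cdots U_{i_1}x$ by
induction, and $y^r=x$. The last assertion follows from \eqref{eq:fix} and
Remark~\ref{rem:wip}.

(ii) By (i), $U(g)x=x$ for all $g\in\Gamma$. By \eqref{eq:even}, the point
$x':=U_ix$ does not depend on $i$. Each $U_i$ interchanges $x$ and $x'$, so
$\Pi_iU(g)x=z:=2^{-1}(x+x')$ for all $i$ and $g$. Every index occurs in a block
of $W$, and hence $z\in C$ by \eqref{eq:fix}. Since $z$ is the point of $L_i$
nearest to $x$ and $C\subset C_i\subset L_i$, we get $z=P_ix=P_Cx$. If
$\Gamma=G$, then $x=x'=z$.
\end{proof}

Once the fixed point sets are known to share a weak internal point, the
induction of Amemiya and Ando \cite{AA} and Dye and Reich \cite{DyR} applies. We
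include it for completeness.

\begin{lemma}\label{lem:weak}
For each control, $\{x_n\}_{n=0}^\infty$ converges weakly to a point of
$\cap_{w\in W}\Fix(T_w)$.
\end{lemma}
\begin{proof}
We prove the following claim by induction on $d$: if $n_k\le n_k'$,
$n_k\to\infty$, and for each $k$ at most $d$ different blocks are used in the
steps $n_k,\dots,n_k'-1$, then $x_{n_k'}-x_{n_k}\rightharpoonup0$.

The case $d=0$ is trivial. Let $d>0$. Passing to subsequences, we may assume
that $x_{n_k}\rightharpoonup v$, that $x_{n_k'}\rightharpoonup v'$, and that the
set $J$ of blocks used is nonempty and independent of $k$. We must show that
$v=v'$. For $w\in J$, let $t_k$ and $t_k'$ be the first and the last of these
steps which use $w$. By the induction hypothesis, $x_{t_k}\rightharpoonup v$ and
$x_{t_k'+1}\rightharpoonup v'$. Since $x_{n+1}-x_n\to0$, Lemma~\ref{lem:demi}
shows that $v$ and $v'$ lie in $F:=\cap_{w\in J}\Fix(T_w)$.

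For $a\in F$, we have $\nm{x_{n_k'}-a}^2\le\nm{x_{n_k}-a}^2$. As
$\lim_n\nm{x_n}$ exists, it follows that $\ip{v'-v}{a}\ge0$. By
Lemma~\ref{lem:fix}(i), a negative multiple of $a$ also lies in $F$, so
$\ip{v'-v}{a}=0$. Taking $a=v$ and $a=v'$ proves the claim.

For $d=|W|$, the claim shows that the bounded sequence $\{x_n\}_{n=0}^\infty$
has only one weak cluster point. Each $w\in W$ is used infinitely often, so this
point lies in $\Fix(T_w)$ by Lemma~\ref{lem:demi}.
\end{proof}

The next lemma is the main step towards strong convergence. The representation
$U$ is not sufficient here, since Lemma~\ref{lem:lin} only controls weak limits.
We construct instead an action of $G$ on classes of bounded sequences. The
constants implied by $O(\cdot)$ never depend on the step indices.

\begin{lemma}\label{lem:key}
Assume that the control is quasi-periodic. Then there are a square summable
sequence of numbers $\varepsilon_n\ge0$, vectors $h_n^w$ ($w\in W$,
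$n\in\mathbb{N}$), a possibly empty set $W_0\subset W$ and homomorphisms
$\varphi_b:\Gamma\to\mathbb{R}$ ($b\in W_0$) such that
$\nm{h_n^w}\le\varepsilon_n$, $h_n^{w_n}=x_{n+1}-x_n$, and for all $w\in W$ and
$k,l\in\mathbb{N}$,
\begin{align}
\ip{h_k^w}{x_l}&=-\ip{x_k}{h_l^w}+O(\varepsilon_k^2+\varepsilon_l^2),
\label{eq:skew}\\
\ip{h_k^w}{x_l}&=\sum_{b\in W_0}\varphi_b(g_w)\ip{h_k^b}{x_l}
+O(\varepsilon_k^2+\varepsilon_l^2).\label{eq:hom}
\end{align}
\end{lemma}
\begin{proof}
Let $M$ be as in the definition of quasi-periodicity and set
$\varepsilon_n:=(\delta_n+\dots+\delta_{n+M-1})^{1/2}$. This sequence is square
summable by \eqref{eq:small}.

Let $\mathcal{B}$ be the vector space of bounded sequences
$u=\{u_n\}_{n=0}^\infty$ in $\HH$, and let $\mathcal{N}$ be the subspace of
those with $\nm{u_n}=O(\varepsilon_n)$. Let $\mathcal{A}$ be the vector space of
all real arrays $(a_{kl})_{k,l\in\mathbb{N}}$ modulo the arrays which are
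$O(\varepsilon_k^2+\varepsilon_l^2)$. For $u,v\in\mathcal{B}$, denote by
$[u,v]\in\mathcal{A}$ the class of the array $(\ip{u_k}{v_l})$. This pairing is
bilinear and vanishes on $\mathcal{N}\times\mathcal{N}$. Conversely, taking
$k=l$, we see that $[u,u]=0$ implies $u\in\mathcal{N}$.

\emph{Step 1: linear relations in place of reflections.} For
$u,v\in\mathcal{B}$, write $u\sim_iv$ if there is $\lambda>0$ such that
\[
u_n+v_n\in\lambda K_i\quad\text{and}\quad
\sigma_i(u_n-v_n)\le\lambda\varepsilon_n^2\quad\text{for all }n .
\]
This relation is symmetric. Since $K_i$ is convex and symmetric, the related
pairs form a linear subspace of $\mathcal{B}\times\mathcal{B}$. The identity
\[
2\ip{u_k}{u_l'}-2\ip{v_k}{v_l'}
=\ip{u_k+v_k}{u_l'-v_l'}+\ip{u_k-v_k}{u_l'+v_l'}
\]
and the definition of $\sigma_i$ show that
\begin{equation}\label{eq:iso}
u\sim_iv\ \text{ and }\ u'\sim_iv'\quad\Longrightarrow\quad[u,u']=[v,v'].
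\end{equation}
The linear space
$\mathcal{D}_i:=\{u\in\mathcal{B}\mid u\sim_iv\text{ for some }v\}$ contains
$\mathcal{N}$. Indeed, for $u\in\mathcal{N}$ put $v_n:=R_{K_i}u_n$. Then
$u_n+v_n\in2K_i$, and $2\sigma_i(u_n-v_n)\le\nm{u_n}^2$ by Lemma~\ref{lem:refl}
with $D=K_i$.

\emph{Step 2: an action of $G$.} Write $u\approx u'$ if $u'-u\in\mathcal{N}$,
and in this case set $\Delta(u',u):=[u'-u,u]$. Since the pairing vanishes on
$\mathcal{N}\times\mathcal{N}$,
\begin{equation}\label{eq:coc}
\Delta(u'',u)=\Delta(u'',u')+\Delta(u',u)
\quad\text{whenever }u\approx u'\approx u''.
\end{equation}
Hence the conditions $u\approx u'$ and $\Delta(u',u)=0$ define an equivalence
relation on $\mathcal{B}$. Let $\Omega$ be the set of its classes $\bar u$. By
\eqref{eq:coc}, both $\approx$ and $\Delta$ are well defined on $\Omega$.

Suppose that $u\sim_iv$, $u'\sim_iv'$ and $u\approx u'$. Then
$u'-u\sim_iv'-v$. By \eqref{eq:iso}, we have $[v'-v,v'-v]=0$ and
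$[v'-v,v]=[u'-u,u]$, that is,
\begin{equation}\label{eq:pres}
v\approx v'\quad\text{and}\quad\Delta(v',v)=\Delta(u',u).
\end{equation}
Define $s_i\bar u:=\bar v$ if $u\sim_iv$, and $s_i\bar u:=\bar u$ if
$u\notin\mathcal{D}_i$. As $\mathcal{N}\subset\mathcal{D}_i$, two sequences
$u\approx u'$ lie either both inside or both outside $\mathcal{D}_i$. Together
with \eqref{eq:pres}, this shows that $s_i$ is a well defined mapping of
$\Omega$ into itself which preserves $\approx$ and $\Delta$. It is an involution
because $\sim_i$ is symmetric.

If $i\notin I$, then $K_i$ contains a ball about the origin by
Remark~\ref{rem:wip}. In this case $u\sim_iv$ implies
$\nm{u_n-v_n}=O(\varepsilon_n^2)$, whence $\bar u=\bar v$, and $s_i$ acts
trivially. We have therefore obtained an action of $G$ on $\Omega$ which
preserves $\approx$ and $\Delta$.

Let $x:=\{x_n\}_{n=0}^\infty$. Then
$\Gamma':=\{g\in G\mid g\bar x\approx\bar x\}$ is a subgroup of $G$. The mapping
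$\Phi(g):=\Delta(g\bar x,\bar x)$ is a homomorphism from $\Gamma'$ into
$(\mathcal{A},+)$, since
\[
\Phi(gg')=\Delta(gg'\bar x,g\bar x)+\Delta(g\bar x,\bar x)=\Phi(g')+\Phi(g).
\]
Moreover, for $g\in\Gamma'$ and $u\approx x$,
\begin{equation}\label{eq:base}
\Delta(g\bar u,\bar u)
=\Delta(g\bar u,g\bar x)+\Phi(g)+\Delta(\bar x,\bar u)=\Phi(g).
\end{equation}

\emph{Step 3: the blocks.} Fix $w=(i_1,\dots,i_r)\in W$. Let $t(n)$ be the least
$t\ge n$ with $w_t=w$, so that $t(n)<n+M$. Set
\[
u_n^j:=y_{t(n)}^j\quad(j=0,\dots,r),\qquad h_n^w:=x_{t(n)+1}-x_{t(n)}.
\]
If $w_n=w$, then $h_n^w=x_{n+1}-x_n$. By \eqref{eq:small}, we have
$\nm{h_n^w}\le\varepsilon_n$ and $\nm{u_n^0-x_n}\le M\varepsilon_n$. Since
$u^r=u^0+2h^w$, it follows that $u^r\approx u^0\approx x$.

The points $2^{-1}(u_n^{j-1}+u_n^j)=p_{t(n)}^j$ form a bounded subset of
$C_{i_j}$. Thus Lemma~\ref{lem:qs} and \eqref{eq:small} give
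$u^{j-1}\sim_{i_j}u^j$ for each $j$. By \eqref{eq:iso}, $[u^r,u^r]=[u^0,u^0]$.
Expanding, we get $[h^w,x]+[x,h^w]=0$, which is \eqref{eq:skew}.

We also have $g_w\overline{u^0}=\overline{u^r}$. Hence $g_w\in\Gamma'$ and, by
\eqref{eq:base}, $\Phi(g_w)=[2h^w,u^0]=2[h^w,x]$. In particular,
$\Gamma\subset\Gamma'$. Choose $W_0\subset W$ so that $\{\Phi(g_b)\}_{b\in W_0}$
is a basis of the span of $\{\Phi(g_w)\}_{w\in W}$. This span contains
$\Phi(\Gamma)$, and the coordinates $\varphi_b(g)$ of $\Phi(g)$ are
homomorphisms on $\Gamma$. The equality
$\Phi(g_w)=\sum_{b\in W_0}\varphi_b(g_w)\Phi(g_b)$ is \eqref{eq:hom}.
\end{proof}

\section{Proofs of the main results}\label{sec5}

In the convergence proofs we translate the common weak internal point to the
origin and keep the notation of Section~\ref{sec4}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Assertion (i) is Lemma~\ref{lem:weak}. The conditions in (ii) and (iii) are
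sufficient by Lemma~\ref{lem:fix}(ii).

To treat the shadows, assume \eqref{eq:even}, fix $w=(i_1,\dots,i_r)\in W$, and
let $n\to\infty$ through the steps with $w_n=w$. By \eqref{eq:small} and
Lemma~\ref{lem:lin}, $p_n^j-\Pi_{i_j}y_n^{j-1}\rightharpoonup0$, and hence
$y_n^j-U_{i_j}y_n^{j-1}\rightharpoonup0$. Induction on $j$ gives
$y_n^j\rightharpoonup U_{i_j}\cdots U_{i_1}x_*$. By Lemma~\ref{lem:fix}(ii),
\[
p_n^j\rightharpoonup\Pi_{i_j}U_{i_{j-1}}\cdots U_{i_1}x_*=P_Cx_* .
\]
Since $W$ is finite, the whole sequence $\{p_n^j\}_{n=0}^\infty$ has this weak
limit.

For necessity, we complete a finite part of the coset action to permutations, a
device which goes back to Hall \cite{Hall}. Let $X$ be the finite set of cosets
$g\Gamma$, where $g$ is a product of at most $r$ generators. Let $\HH$ be the
Euclidean space with orthonormal basis $\{e_\xi\}_{\xi\in X}$, and define linear
operators $S_i$ by
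\[
S_ie_\xi:=\begin{cases}e_{s_i\xi}&\text{if }s_i\xi\in X,\\
e_\xi&\text{otherwise.}\end{cases}
\]
Each $S_i$ is an orthogonal involution, so it is the reflection in the subspace
$C_i:=\Fix(S_i)$. For $i\notin I$ we have $C_i=\HH$. Thus this family belongs to
$\mathcal{C}_I$.

Take $x_0:=e_\Gamma$. For $w=(i_1,\dots,i_r)\in W$, all the cosets
$s_{i_j}\cdots s_{i_1}\Gamma$ lie in $X$, and therefore
$S_{i_r}\cdots S_{i_1}x_0=e_{g_w\Gamma}=x_0$. Hence $x_*=x_0$. If $x_*\in C$,
then $s_i\Gamma=\Gamma$ for each $i$, so $\Gamma=G$. If all the points $P_ix_*$
lie in $C$, then they all equal $P_Cx_*$. In this case $S_ix_*=S_jx_*$, that is,
$s_i\Gamma=s_j\Gamma$, for all $i$ and $j$. This is \eqref{eq:even}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
(i) We compare $\ip{x_k}{x_l}$ with its diagonal shifts, as is done for the
powers of one odd operator in nonlinear ergodic theory; see \cite{BB,BBR}. In
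the notation of Lemma~\ref{lem:key}, set $\theta_w(k,l):=\ip{h_k^w}{x_l}$. By
\eqref{eq:skew} and \eqref{eq:hom},
\begin{align}
\ip{x_{k+1}}{x_{l+1}}-\ip{x_k}{x_l}
&=\ip{h_k^{w_k}}{x_l}+\ip{x_k}{h_l^{w_l}}+\ip{h_k^{w_k}}{h_l^{w_l}}\notag\\
&=\theta_{w_k}(k,l)-\theta_{w_l}(k,l)+O(\varepsilon_k^2+\varepsilon_l^2)\notag\\
&=\sum_{b\in W_0}\big(\varphi_b(g_{w_k})-\varphi_b(g_{w_l})\big)\theta_b(k,l)
+O(\varepsilon_k^2+\varepsilon_l^2).\label{eq:incr}
\end{align}
Clearly, $|\theta_b(k,l)|\le\nm{x_0}\varepsilon_k$ and
$|\theta_b(k+1,l+1)-\theta_b(k+1,l)|\le\varepsilon_{k+1}\varepsilon_l$. Two
applications of \eqref{eq:skew} give
\[
\theta_b(k+1,l)-\theta_b(k,l)
=-\ip{x_{k+1}-x_k}{h_l^b}
+O(\varepsilon_k^2+\varepsilon_{k+1}^2+\varepsilon_l^2).
\]
Consequently,
\begin{equation}\label{eq:var}
\theta_b(k+1,l+1)-\theta_b(k,l)
=O(\varepsilon_k^2+\varepsilon_{k+1}^2+\varepsilon_l^2).
\end{equation}

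Let $l\ge k$ and set $\tau_k:=\sum_{j\ge k}\varepsilon_j^2$. For $b\in W_0$, put
$a_j:=\varphi_b(g_{w_{k+j}})-\varphi_b(g_{w_{l+j}})$ and
$\eta_j:=\theta_b(k+j,l+j)$. By \eqref{eq:bal}, the partial sums of
$\{a_j\}_{j=0}^\infty$ are bounded in absolute value by a constant $\lambda$
which is independent of $k$ and $l$. Summation by parts and \eqref{eq:var} yield
\[
\Big|\sum_{j=0}^{N-1}a_j\eta_j\Big|
\le\lambda\Big(|\eta_{N-1}|+\sum_{j=0}^{N-2}|\eta_{j+1}-\eta_j|\Big)
=O(\sqrt{\tau_k}+\tau_k).
\]
Summing \eqref{eq:incr} along the diagonal, we conclude that
\[
\ip{x_{k+N}}{x_{l+N}}-\ip{x_k}{x_l}=O(\sqrt{\tau_k}+\tau_k)
\]
uniformly in $l\ge k$ and $N\ge1$.

Now fix $k$ and $l$, and let $N\to\infty$. By \eqref{eq:small},
$x_{k+N}-x_{l+N}\to0$, so the first inner product tends to
$\mu:=\lim_n\nm{x_n}^2$. Thus $\ip{x_k}{x_l}=\mu+O(\sqrt{\tau_k}+\tau_k)$ for
all $l\ge k$. Since $\tau_k\to0$, it follows that
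$\sup_{l\ge k}\nm{x_k-x_l}^2\to0$. Hence $\{x_n\}_{n=0}^\infty$ converges
strongly.

(ii) If $\Gamma=G$, then $\Gamma$ is generated by elements of finite order, and
every homomorphism $\varphi:\Gamma\to\mathbb{R}$ vanishes. If the control is
periodic, then the full periods in \eqref{eq:bal} cancel and only a bounded
number of terms remains. If $w_n=(f(n),f(n+1))$, then
\begin{equation}\label{eq:tele}
g_{w_{k+N-1}}\cdots g_{w_k}=s_{f(k+N)}s_{f(k)},
\end{equation}
so the sums in \eqref{eq:bal} take only finitely many values. The last assertion
of (ii) now follows from (i) and Theorem~\ref{thm1}(ii).

(iii) As in \cite{Hun,KP}, we turn a vector slowly through an orthonormal
sequence. Let $\{e_k\}_{k=1}^\infty$ be the standard basis of $\ell^2$. Set
$E_k:=\operatorname{span}\{e_k,e_{k+1}\}$ and $\alpha_k:=\pi2^{-k-1}$. Let $A_2$
be the orthogonal operator which, for each odd $k$, rotates $E_k$ by the angle
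$2\alpha_k$ from $e_k$ towards $e_{k+1}$. Let $A_3$ do the same for each even
$k$ and fix $e_1$. On $\HH:=\ell^2\oplus\ell^2$, the orthogonal involutions
\[
R_1(u,v):=(v,u),\qquad R_i(u,v):=(A_iv,A_i^*u)\quad(i=2,3)
\]
are the reflections in their fixed point subspaces $C_1$, $C_2$ and $C_3$.

Let $W$ consist of the four blocks $(1,i,1,\dots,1)$ and $(1,1,i,1,\dots,1)$ of
length $r$, where $i=2,3$. They all begin and end with $1$, so any order is
chained. As $r$ is even, their group elements are $s_is_1$ and $s_1s_i$, and
\eqref{eq:even} holds. Their DR operators map $(u,0)$ to $(B_iu,0)$ and
$(B_i^*u,0)$, respectively, where $B_i:=2^{-1}(\Id+A_i)$.

On each plane $E_k$ rotated by $A_i$, the operator $B_i$ is $\cos\alpha_k$ times
the rotation by $\alpha_k$. Hence $Z:=B_3^*B_3B_2^*B_2$ satisfies
$Ze_k=(\cos^2\alpha_{k-1}\cos^2\alpha_k)\,e_k$ for $k\ge2$. It leaves $E_k$
invariant and differs there from the identity by at most
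$\alpha_{k-1}^2+\alpha_k^2=5\alpha_k^2$ in norm. Set $Q_k:=B_2Z$ for odd $k$ and
$Q_k:=B_3Z$ for even $k$. Then $Q_k$ is a contraction which leaves $E_k$
invariant and differs there from the rotation by $\alpha_k$ by at most
$6\alpha_k^2$. Since $2^k\alpha_k=\pi/2$,
\[
\nm{Q_k^{2^k}e_k-e_{k+1}}\le6\cdot2^k\alpha_k^2\le15\cdot2^{-k}.
\]
Start from $x_0:=(e_7,0)$ and, successively for $k=7,8,\dots$, repeat $2^k$
times the five steps which make up $Q_k$. Each such group of five steps uses all
of $W$, so the control is quasi-periodic. We have $x_n=(z_n,0)$, and at the end
of stage $k$,
\[
\nm{z_n-e_{k+1}}\le\sum_{j=7}^\infty15\cdot2^{-j}<\frac14 .
\]
Thus $\{z_n\}_{n=0}^\infty$ is not a Cauchy sequence. Therefore neither $x_n$
nor $P_1x_n=2^{-1}(z_n,z_n)$ converges strongly.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
(i) We may assume that $c=0$. Identity \eqref{eq:energy} holds for any sequence
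of blocks. Set
\[
\ell_n:=\sum_{j=1}^r\nm{y_n^j-y_n^{j-1}},\qquad
\Lambda_n:=\sum_{k=n}^\infty\ell_k .
\]
Lemma~\ref{lem:refl} gives $2\rho\nm{y-R_iy}\le\nm{y}^2-\nm{R_iy}^2$, so
$\rho\ell_n\le\delta_n$ by \eqref{eq:energy}. Since
$\nm{x_{n+1}-x_n}\le\ell_n/2$, the sequence converges strongly to some point
$x_*$, and
\begin{equation}\label{eq:len}
2\sum_{k=n}^\infty\nm{x_{k+1}-x_k}\le\Lambda_n
\le\rho^{-1}\big(\nm{x_n}^2-\nm{x_*}^2\big)\le2\kappa\nm{x_n-x_*}.
\end{equation}
The middle inequality also shows that $\Lambda_0\le\rho\kappa^2$.

Suppose that the steps $n,\dots,n'-1$ form a sweep, and set
$\ell:=\Lambda_n-\Lambda_{n'}$. The shadows of step $t$ are within $\ell_t$ of
$x_t$, so all shadows of the sweep are within $\ell$ of $x_n$. Hence, for each
$i$, we can write $x_n=P_ix_n+\ell v_i$ with $\nm{v_i}\le1$. Following
\cite{GPR}, we observe that
\[
z:=\frac{\rho}{\rho+\ell}\,x_n
=\frac{\rho}{\rho+\ell}\,P_ix_n+\frac{\ell}{\rho+\ell}\,(\rho v_i)\in C_i
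\]
for each $i$. Thus $z\in C$ and $\nm{x_n-z}\le\kappa\ell\le\kappa\Lambda_n$. A
sweep begins at every step and $\Lambda_n\to0$, so $x_*\in C$.

Next, $\nm{x_*-z}\le\nm{x_n-z}$, and therefore $\nm{x_n-x_*}\le2\kappa\ell$. By
\eqref{eq:len}, $\Lambda_n\le4\kappa^2\ell$, that is,
\[
\Lambda_{n'}\le\Big(1-\frac{1}{4\kappa^2}\Big)\Lambda_n .
\]
The sequence $\{\Lambda_n\}_{n=0}^\infty$ is nonincreasing. Applying the last
inequality to $\nu(n)$ disjoint sweeps and using \eqref{eq:len}, we obtain the
asserted estimate.

(ii) For $0<\beta\le\pi/6$, consider the half-planes
\[
C_1:=\{(a,b)\in\mathbb{R}^2\mid b\cos\beta\le a\sin\beta\},\qquad
C_2:=\{(a,b)\in\mathbb{R}^2\mid -b\cos\beta\le a\sin\beta\}.
\]
Take $c:=(1,0)$, $\rho:=\sin\beta$ and $x_0:=-5^{-1}(\cos\beta,\sin\beta)$. Then
$1\le\kappa\sin\beta\le6/5$, so $\kappa\ge2$ and $\kappa\to\infty$ as
$\beta\to0$. Alternate the blocks $(1,\dots,1,2)$ and $(2,\dots,2,1)$. Each step
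is a sweep, so $\nu(n)=n$. Since $x_0\in C_1$, the algorithm projects
alternately onto $C_2$ and $C_1$, whose boundary lines meet at the angle
$2\beta$. Therefore $x_*=0$ and
\[
\nm{x_n}=5^{-1}(\cos2\beta)^n=5^{-1}(1-2\sin^2\beta)^n
\ge5^{-1}(1-3\kappa^{-2})^n.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AA} I. Amemiya and T. Ando, Convergence of random products of
contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239--244.

\bibitem{ABT} F.J. Arag\'on Artacho, J.M. Borwein and M.K. Tam, Recent results
on Douglas--Rachford methods for combinatorial optimization problems, J. Optim.
Theory Appl. 163 (2014), 1--30.

\bibitem{ACG} F.J. Arag\'on Artacho, Y. Censor and A. Gibali, The cyclic
Douglas--Rachford algorithm with $r$-sets-Douglas--Rachford operators, Optim.
Methods Softw. 34 (2019), 875--889.

\bibitem{BBR} J.B. Baillon, R.E. Bruck and S. Reich, On the asymptotic behavior
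of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4
(1978), 1--9.

\bibitem{BaC} K. Barshad and Y. Censor, Strong convergence, perturbation
resilience and superiorization of Generalized Modular String-Averaging with
infinitely many input operators, arXiv:2603.14270 (2026).

\bibitem{BGR} K. Barshad, A. Gibali and S. Reich, Unrestricted
Douglas--Rachford algorithms for solving convex feasibility problems in Hilbert
space, Optim. Methods Softw. 38 (2023); arXiv:2204.00275.

\bibitem{BBNPW} H.H. Bauschke, J.Y. Bello Cruz, T.T.A. Nghia, H.M. Phan and
X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm for
subspaces is the cosine of the Friedrichs angle, J. Approx. Theory 185 (2014),
63--79.

\bibitem{BC} H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone
Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{BNP} H.H. Bauschke, D. Noll and H.M. Phan, Linear and strong
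convergence of algorithms involving averaged nonexpansive operators, J. Math.
Anal. Appl. 421 (2015), 1--20.

\bibitem{BK} P.A. Borodin and E. Kopeck\'a, Convergence of remote projections
onto convex sets, arXiv:2312.17574.

\bibitem{BT} J.M. Borwein and M.K. Tam, A cyclic Douglas--Rachford iteration
scheme, J. Optim. Theory Appl. 160 (2014), 1--29.

\bibitem{BB} H. Br\'ezis and F.E. Browder, Nonlinear ergodic theorems, Bull.
Amer. Math. Soc. 82 (1976), 959--961.

\bibitem{BLW} M.N. B\`ui, H. Luo and X. Wang, The Douglas--Rachford algorithm
for normal cones converges only weakly, arXiv:2610.26147 (2026).

\bibitem{CM} Y. Censor and R. Mansour, New Douglas--Rachford algorithmic
structures and their convergence analyses, SIAM J. Optim. 26 (2016), 474--487.

\bibitem{DP} M.N. Dao and H.M. Phan, Linear convergence of the generalized
Douglas--Rachford algorithm for feasibility problems, J. Global Optim. 72
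(2018), 443--474.

\bibitem{DR} J. Douglas and H.H. Rachford, On the numerical solution of heat
conduction problems in two and three space variables, Trans. Amer. Math. Soc. 82
(1956), 421--439.

\bibitem{DyR} J.M. Dye and S. Reich, Unrestricted iterations of nonexpansive
mappings in Hilbert space, Nonlinear Anal. 18 (1992), 199--207.

\bibitem{GPR} L.G. Gubin, B.T. Polyak and E.V. Raik, The method of projections
for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7
(1967), 1--24.

\bibitem{Hall} M. Hall, Jr., Coset representations in free groups, Trans. Amer.
Math. Soc. 67 (1949), 421--432.

\bibitem{Hun} H.S. Hundal, An alternating projection that does not converge in
norm, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections,
Israel J. Math. 219 (2017), 271--286.

\bibitem{LM} P.L. Lions and B. Mercier, Splitting algorithms for the sum of two
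nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.

\bibitem{Sak} M. Sakai, Strong convergence of infinite products of orthogonal
projections in Hilbert space, Appl. Anal. 59 (1995), 109--120.

\end{thebibliography}

\end{document}
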